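# THE MAXIMAL ORDER OF SECANT–LIKE METHODS FOR SEMISMOOTH GENERALIZED EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the largest order of convergence obtainable from exact function values for a class of nondifferentiable generalized equations in $n\ge2$ unknowns. The single–valued part is Lipschitz and semismooth of order $p\in(0,1]$ at the solution, and the solution map is Aubin continuous. The problem is either a square system of equations, or has an isolated solution and divided differences of small oscillation. A randomized secant–like method converges locally, almost surely, with R–order at least $(1+p)^{1/(n+1)}$ per evaluation. No method, whatever its memory or randomization, has a larger order on this class. No deterministic method has any order larger than one on it.

**MSC 2020.** 65K15, 65H10, 49J53, 65Y20.

**Key words.** Secant–like method, generalized equation, semismoothness, Aubin continuity, divided difference, maximal order, randomization.

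## 1. INTRODUCTION

We study how fast one can approximate a solution $x^*$ of

$$0\in F(x)+G(x), \tag{1}$$

when $F:\mathbb R^n\to\mathbb R^m$ is nondifferentiable and known only through its values. The set–valued map $G$ is given and has closed graph. This model, due to Robinson [20], covers equations, complementarity problems and variational inequalities.

Argyros and Hilout [1] analyse the iteration

$$0\in F(x_k)+[\beta x_k+(1-\beta)x_{k-1},x_k;F](x_{k+1}-x_k)+G(x_{k+1}), \tag{2}$$

which extends the family of Hernández and Rubio [13]. From a center condition on the divided differences, Aubin continuity and smallness assumptions, they obtain a q–linearly convergent sequence.

Much more is possible with generalized derivatives. Newton's method has order $1+p$ at a regular zero where $F$ is semismooth of order $p$ [19]; see [11], [7] for generalized equations and for weaker regularity. Superlinear secant methods are known for scalar and for structured semismooth equations [18], and when the program evaluating $F$ is accessible [12]. For smooth maps the question of the maximal order is classical [4], [5], [14]. For example, the sequential secant method, with its points in general position, has as order per evaluation the positive root of $t^{n+1}=t^n+1$ [17]. We know of no published determination of the maximal order for semismooth systems.

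Our purpose is to find it. Let $A(z,h)$ be the matrix with columns $(F(z+he_i)-F(z))/h$. Given $x_0$ and $\tau\in(0,1)$, put $\tau_k=\tau^{2^k}$ and consider, with independent random choices,

$$\begin{cases} z_k \text{ uniform in the ball } B_{\tau_k}(x_k),\\ h_k=2^{-j}\tau_k,\quad j \text{ uniform in } \{1,\dots,\lceil\tau_k^{-n-3}\rceil\},\\ x_{k+1}\in\operatorname*{argmin}\limits_{x\in B_\tau(x_0)}\operatorname{dist}\big(0,\ F(z_k)+A(z_k,h_k)(x-z_k)+G(x)\big).\end{cases} \tag{3}$$

A step uses $n+1$ values of $F$. We count only these values and assume exact arithmetic. Under the semismoothness and regularity assumptions $(\mathcal H1)$–$(\mathcal H3)$ below, method (3) converges locally with order $1+p$ per step, almost surely (Theorem 1). For $n\ge2$ we then prove that its three main features are forced, already for equations close to the identity.

- **Randomness is necessary.** Every deterministic method has error at least $(k+1)^{-Ck}$ at its $k$th evaluation on some problem (Theorem 2).
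- **The cost $n+1$ cannot be reduced.** No method guarantees an order per evaluation above $(1+p)^{1/(n+1)}$ (Theorem 3, our main result).
- **Extremely short differences are necessary** for any order above one on the whole class (Theorem 4). If $F'$ has bounded variation, however, $h_k=\tau_k^{2n+2}$ suffices.

Random perturbation of the base point is familiar from gradient sampling [6], and Lemma 2(a) is a form of Dorronsoro's estimate [9]. The lower bounds use the resisting oracle [16], averaging over problems [23], and the Rice formula [2]. Exponential advantages of randomization in nonsmooth optimization were recently proved in [8], [15]. Those concern stationarity in growing dimension, whereas ours concerns local convergence and occurs already in the plane.

Section 2 contains the assumptions and two lemmas. Section 3 treats method (3), and Section 4 proves the lower bounds.

## 2. PRELIMINARIES AND ASSUMPTIONS

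We write $|\cdot|$ for the Euclidean norm and $B_r(x)$ for a closed ball. We fix a $C^\infty$ function $\chi:\mathbb R^n\to[0,1]$ equal to $1$ for $|y|\le1$ and to $0$ for $|y|\ge2$. Positive constants $c,C$ depend only on $n$ unless stated otherwise. A divided difference $[x,y;F]$ is a matrix satisfying $[x,y;F](y-x)=F(y)-F(x)$.

**Definition 1.** *A set–valued map $S$ is Aubin continuous at $(0,x^*)$ with modulus $M$ if $x^*\in S(0)$ and $\operatorname{dist}(x,S(y'))\le M|y-y'|$ for all $y,y'$ near $0$ and all $x\in S(y)$ near $x^*$.*

**Definition 2.** *A deterministic method evaluates $F$ at points $u_1,u_2,\dots$, where $u_{k+1}$ is a Borel function of $F(u_1),\dots,F(u_k)$. In a randomized method it also depends measurably on a random seed. The R–order of a sequence $u_k\to x^*$ is $\liminf_k(\ln(1/|u_k-x^*|))^{1/k}$. The order per evaluation is the R–order of the evaluation points.*

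Let $F$ be $\ell$–Lipschitz, $\ell>0$, on a convex open neighborhood $V$ of $x^*$, and let $0<p\le1$. Our assumptions are the following.

$(\mathcal H1)$ For $x\in V\setminus\{x^*\}$ and $0\le\beta<1$,

$$\big|\big([\beta x+(1-\beta)x^*,x;F]-[x^*,x;F]\big)(x-x^*)\big|\le K|x-x^*|^{1+p}.$$

$(\mathcal H2)$ The map $(F+G)^{-1}$ is Aubin continuous at $(0,x^*)$ with modulus $M>0$.

$(\mathcal H3)$ One of the following holds:

(a) $m=n$ and $G\equiv\{0\}$;

(b) $x^*$ is an isolated solution, and for some choice of divided differences $\|[x,x^*;F]-[u,v;F]\|\le\omega$ for all $x\ne x^*$ and $u\ne v$ in $V$, where $M\omega<1$.

The inequality in (b) is the center condition of [1] with a constant bound. Condition $(\mathcal H1)$ is a Hölder version of it, imposed only along rays from $x^*$. It does not depend on the choice of divided differences. The next lemma identifies it with semismoothness of order $p$ at $x^*$. Here $\partial F$ is Clarke's generalized Jacobian.

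**Lemma 1.** *Assumption $(\mathcal H1)$ holds if and only if*

$$|F(x)-F(x^*)-A(x-x^*)|\le K|x-x^*|^{1+p}\quad\text{for all } x\in V,\ A\in\partial F(x). \tag{4}$$

*Proof.* Letting $\beta\to1$ in $(\mathcal H1)$ gives (4) for $A=F'(x)$ at points of differentiability. Limits and convex combinations give the general case.

Conversely, let $d=x-x^*$ and $q(t)=(F(x^*+td)-F(x^*))/t$. By (4), $|q'(t)|\le Kt^{p-1}|d|^{1+p}$ for almost every $t\in(0,1)$. For $\beta>0$ the left side of $(\mathcal H1)$ equals $\beta|q(1)-q(\beta)|/(1-\beta)$, which is at most $\beta^pK|d|^{1+p}$. For $\beta=0$ it vanishes. □

We call the pair $(z,h)$ *$\tau$–flat* if

$$|F(z+hv)-F(z)-hA(z,h)v|\le\ell\tau h\quad\text{for all } |v|\le1. \tag{5}$$

**Lemma 2.** *Let $0<\tau\le1$ and $B_{4\tau}(x)\subset V$, and let $z$ be uniform in $B_\tau(x)$.*

(a) *If $h=2^{-j}\tau$, with $j$ independent of $z$ and uniform in $\{1,\dots,N\}$, $N=\lceil\tau^{-n-3}\rceil$, then (5) fails with probability at most $C\tau$.*

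(b) *If $F'$ has total variation $\Lambda<\infty$ on $V$ and $h=\tau^{2n+2}$, then (5) fails with probability at most $C\Lambda\tau/\ell$.*

*Proof.* Put $D_h(z,v)=(F(z+hv)-F(z))/h-A(z,h)v$. This is $(1+\sqrt n)\ell$–Lipschitz in $v$. So if (5) fails, then $|D_h(z,\cdot)|\ge\ell\tau/2$ on a subset of the unit ball of measure at least $c\tau^n$.

(a) We may replace $F$ by $f=\chi((\cdot-x)/2\tau)(F-F(x))$, for which $\int|\nabla f|^2\le C\ell^2\tau^n$. For fixed $v$, the map $f\mapsto D_h(\cdot,v)$ is a Fourier multiplier bounded by $C\min(h|\xi|^2,h^{-1})$. The sum of the squares of these bounds over $h=2^{-j}\tau$ is at most $C|\xi|^2$. Plancherel's theorem gives

$$\mathbb E\int_{|v|\le1}|D_h(z,v)|^2\,dv\le C\ell^2/N.$$

By Markov's inequality, the probability of failure is at most $C\tau^{-n-2}/N\le C\tau$.

(b) For each $v$ and almost every $z$,

$$D_h(z,v)=\sum_iv_i\int_0^1\big(\partial_iF(z+thv)-\partial_iF(z+the_i)\big)\,dt.$$

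The $L^1$ estimate for translates of a function of bounded variation yields $\mathbb E\int_{|v|\le1}|D_h|\,dv\le C\Lambda h\tau^{-n}$. Markov's inequality concludes. □

## 3. CONVERGENCE STUDY

If $x^*\in B_\tau(x_0)$, the minimum in (3) is finite. It is attained because $G$ has closed graph. Any measurable choice of minimizer may be used.

**Theorem 1.** *Assume $(\mathcal H1)$–$(\mathcal H3)$. There is $\bar\tau>0$ such that, if $|x_0-x^*|\le\tau\le\bar\tau$, then almost surely there is $k_0$ for which the sequence (3) satisfies*

$$|x_k-x^*|\le2^{-(1+p)^{k-k_0}}\qquad(k\ge k_0). \tag{6}$$

*The order per evaluation is almost surely at least $(1+p)^{1/(n+1)}$. If $F'$ has bounded variation on $V$, the same holds with $h_k=\tau_k^{2n+2}$.*

We first estimate one step. Put $E_k=|x_k-x^*|+\tau_k$, so that always $E_k\le3\tau$.

**Proposition 1.** *Assume $(\mathcal H1)$–$(\mathcal H3)$. There is $C_0\ge1$, depending on the problem, such that for all small $\tau$ and all $x_0\in B_\tau(x^*)$ we have $E_{k+1}\le C_0E_k^{1+p}$ whenever $(z_k,h_k)$ is $\tau_k$–flat.*

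*Proof.* Write $z=z_k$, $h=h_k$, $A=A(z,h)$ and $d=|z-x^*|\le E_k$. We claim that

$$|F(z)+A(x^*-z)-F(x^*)|\le(K+\ell)E_k^{1+p}. \tag{7}$$

If $d<h$, this follows from (5) with $v=(x^*-z)/h$. Otherwise use (5) with $v=(x^*-z)/d$ and $(\mathcal H1)$ with $\beta=1-h/d$. Together they bound the left side by $Kd^{1+p}+\ell\tau_kd$, which gives (7).

Next we show that, with $M'$ depending only on the problem,

$$|x-x^*|\le M'\operatorname{dist}\big(0,F(x^*)+A(x-x^*)+G(x)\big)\qquad(x\in B_\tau(x_0)). \tag{8}$$

In case (a), let $w$ be a unit vector. By $(\mathcal H2)$ there is $|v|\le1$ with $F(z+hv)=F(z)+hw/(2M)$. Then (5) gives $|A^Tw|\ge\langle w,Av\rangle\ge1/(2M)-\ell\tau$. Since $A$ is square, $\|A^{-1}\|\le4M$ for small $\tau$.

In case (b), $(\mathcal H2)$ and the isolation of $x^*$ give $|x-x^*|\le M\operatorname{dist}(0,F(x)+G(x))$ near $x^*$. For $x\ne x^*$ let $v=(x-x^*)/|x-x^*|$. Comparing both $[x,x^*;F]v$ and $Av$ with $[z,z+hv;F]v$, we obtain

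$$|F(x)-F(x^*)-A(x-x^*)|\le(\omega+\ell\tau)|x-x^*|.$$

Hence (8) holds with $M'=2M/(1-M\omega)$ for small $\tau$.

The point $x^*$ competes in (3), so the minimum there is at most the right side of (7). By (7) and (8), $|x_{k+1}-x^*|\le2M'(K+\ell)E_k^{1+p}$. Finally $\tau_{k+1}=\tau_k^2\le E_k^{1+p}$. □

*Proof of Theorem 1.* Take $\bar\tau$ small enough for Proposition 1, with $B_{6\bar\tau}(x^*)\subset V$ and $3\bar\tau C_0^{1/p}\le1/2$. By Lemma 2, applied conditionally on the past, and the Borel–Cantelli lemma, almost surely $(z_k,h_k)$ is $\tau_k$–flat for all $k$ from some $k_0$ on. From then on, $C_0^{1/p}E_k$ is at most the right side of (6), by induction. The $n+1$ evaluation points of step $k$ lie within $2E_k$ of $x^*$, which gives the order per evaluation. □

**Application 1.** Let $G$ be the normal cone map of a closed convex set with projection $\Pi$. Consider the normal map $\Phi(u)=F(\Pi u)+u-\Pi u$ of [21]. We have

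$$\Phi^{-1}(y)=\{x+y-F(x):\ y\in F(x)+G(x)\},$$

so $(\mathcal H2)$ passes to $\Phi$. For polyhedra and for the positive semidefinite cone, $\Pi$ is semismooth of order one [10], [22]. Then $(\mathcal H1)$ passes to $\Phi$ by Lemma 1 and the chain rule. Case (a) of Theorem 1, applied to $\Phi(u)=0$, therefore covers these variational inequalities with no smallness assumption.

## 4. OPTIMALITY STUDY

Throughout this section $n\ge2$, $0<\varepsilon\le1/4$ and $G\equiv\{0\}$. Let $\mathcal F_\varepsilon$ be the class of maps $F:\mathbb R^n\to\mathbb R^n$ such that

- $F-I$ is $\varepsilon$–Lipschitz, and the zero $x^*$ of $F$ satisfies $|x^*|\le\varepsilon$;
- $F$ is $C^2$ outside $x^*$, and (4) holds on $\mathbb R^n$ with $K=\varepsilon$.

These maps satisfy $(\mathcal H1)$, $(\mathcal H2)$ with $M=4/3$, and both alternatives of $(\mathcal H3)$. For (b), take divided differences that differ from $I$ by rank–one matrices of norm at most $\varepsilon$. For small $\varepsilon$, method (3) with $x_0=0$ and $\tau=\varepsilon$ works on the whole class.

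**Theorem 2.** *For every deterministic method there is $F\in\mathcal F_\varepsilon$, of class $C^\infty$ outside $x^*$ and with $F'$ of bounded variation, such that*

$$|u_k-x^*|\ge(k+1)^{-Ck}\quad\text{for all } k\ge1,\qquad C=C(n,\varepsilon).$$

**Theorem 3.** *For every randomized method there is $F\in\mathcal F_\varepsilon$ such that, almost surely,*

$$\limsup_{k\to\infty}\Big(\ln^+\frac1{|u_k-x^*|}\Big)^{1/k}\le(1+p)^{1/(n+1)}.$$

**Theorem 4.** *Let $b_k\ge k$ be integers. Suppose that a randomized method always keeps $u_1,\dots,u_k$ at mutual distances at least $\exp(-2^{b_k})$, for every $k$. Then there is $F\in\mathcal F_\varepsilon$ such that, almost surely, $|u_k-x^*|\ge\exp(-Ckb_k)$ for all large $k$.*

In all three proofs we construct the inverse of $F$. We maintain a perturbation of it that vanishes at all the answers $y_k=F(u_k)$ but not at $0$. Such a perturbation moves the solution without changing what the method has seen.

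For a continuous scalar or vector function $P$ on $\mathbb R^n$, of class $C^1$ outside $0$, put

$$\|P\|_*=\max\Big\{|P(0)|,\ \operatorname{Lip}P,\ \sup_{y\ne0}\frac{|P(y)-P(0)-P'(y)y|}{|y|^{1+p}}\Big\}.$$

For vector $P$ we write $\Gamma=I+P$.

**Lemma 3.** *If $\|P\|_*\le\varepsilon/3$ and $P$ is $C^2$ outside $0$, then $F=\Gamma^{-1}$ belongs to $\mathcal F_\varepsilon$, and $|x-x^*|\ge|F(x)|/2$ for all $x$.*

*Proof.* We have $x^*=P(0)$, $\operatorname{Lip}F\le12/11$ and $F-I=-P\circ F$. At $x=\Gamma(y)$ with $y\ne0$,

$$F(x)-F'(x)(x-x^*)=-\Gamma'(y)^{-1}\big(P(y)-P(0)-P'(y)y\big).$$

The norm of this vector is at most $(12/11)^3(\varepsilon/3)|x-x^*|^{1+p}$. □

**Lemma 4.** *Let $\operatorname{Lip}P\le1/2$ and $\mu,\eta>0$, and let $\Delta$ be a scalar function with $\mu\operatorname{Lip}\Delta\le1/8$. Let $u\in\mathbb R^n$, and let $\Sigma$ be a union of $N$ proper linear subspaces. For $\zeta\in B_\mu(0)$, let $y(\zeta)$ solve $\Gamma(y)+\zeta\Delta(y)=u$. Then the proportion of $\zeta\in B_\mu(0)$ for which*

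$$\operatorname{dist}(y(\zeta),\Sigma)<\eta|\Delta(y(\zeta))|$$

*is at most $CN\eta/\mu$.*

*Proof.* Let $v=|\Delta(y(0))|$. From $|y(\zeta)-y(0)|\le2\mu|\Delta(y(\zeta))|$ we get $|\Delta(y(\zeta))|\le4v/3$. If $v=0$, there is no such $\zeta$.

Otherwise $y(\zeta)$ lies in $B=B_{3\mu v}(y(0))$. On $B$ we have $|\Delta|\ge5v/8$, and $Z(y)=(u-\Gamma(y))/\Delta(y)$ is $(4/v)$–Lipschitz. Since $\zeta=Z(y(\zeta))$, the vectors in question lie in the image under $Z$ of $\{y\in B:\operatorname{dist}(y,\Sigma)<2\eta v\}$. This set has measure at most $CN\eta v(\mu v)^{n-1}$, so its image has measure at most $CN\eta\mu^{n-1}$. □

*Proof of Theorem 2.* Let $\chi_k$ be a smooth cutoff equal to $1$ for $|y|\le1/(k+2)$ and to $0$ for $|y|\ge1/(k+1)$, whose derivatives of order $i\le2$ are bounded by $C(k+1)^{2i}$.

We construct maps $\Gamma_k$, numbers $\delta_k\in(0,1]$ and positively homogeneous functions $\psi_k$, smooth outside $0$. They will satisfy

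- $\Gamma_k(y_i)=u_i$ for $i\le k$;
- $\psi_k(y_i)=\delta_k$ for those $i\le k$ with $|y_i|<1/(k+1)$;
- $[\psi_k]:=\operatorname{Lip}\psi_k+\int_{B_1(0)}|\psi_k''|\le1$.

Start with $\Gamma_0=I$, $\delta_0=1$, $\psi_0=0$. At step $k$, the function $\Delta_k=\chi_k(\delta_k-\psi_k)$ vanishes at $y_1,\dots,y_k$, and

$$\|\Delta_k\|_*+\int|\Delta_k''|\le C(k+1)^4.$$

Let $\Sigma_k$ be the union of $\{0\}$ and the lines $\mathbb Ry_i$, $i\le k$. These are proper subspaces because $n\ge2$. Put $\mu_k=c\varepsilon(k+1)^{-6}$ and $\eta_k=c\mu_k/(k+1)$, with $c$ small.

The previous answers determine $u_{k+1}$. By Lemma 4 we can choose $|\zeta_k|\le\mu_k$ such that, for $\Gamma_{k+1}=\Gamma_k+\zeta_k\Delta_k$, the answer $y=y_{k+1}=\Gamma_{k+1}^{-1}(u_{k+1})$ satisfies

$$\operatorname{dist}(y,\Sigma_k)\ge\eta_k|\Delta_k(y)|. \tag{9}$$

If $|y|<1/(k+2)$, then (9) gives $|y|\ge\eta_k(\delta_k-|y|)$. Thus in every case $|y|\ge\eta_k\delta_k/2$.

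If $|y|\ge1/(k+2)$ or $\Delta_k(y)=0$, put $\psi=\psi_k$. Otherwise let $\theta=y/|y|$ and $s=\operatorname{dist}(\theta,\Sigma_k)/2$, and put

$$\psi=\psi_k+\frac{\Delta_k(y)}{|y|}\,\kappa,\qquad\kappa(w)=|w|\,\chi\Big(\frac{w/|w|-\theta}{s}\Big).$$

Then $\kappa$ vanishes on $\Sigma_k$ and $\psi(y)=\delta_k$. Moreover $[\kappa]\le C(s^{-1}+s^{n-3})\le C/s$, so $[\psi]\le C/\eta_k$ by (9). We complete the step with $\psi_{k+1}=c\eta_k\psi$ and $\delta_{k+1}=c\eta_k\delta_k$.

The sum $P=\sum_k\zeta_k\Delta_k$ is locally finite outside $0$. It has $\|P\|_*\le\varepsilon/3$ and integrable second derivatives. Hence $F=(I+P)^{-1}\in\mathcal F_\varepsilon$ is smooth outside $x^*$, and $F''$ is integrable. As $F'$ is bounded and $n\ge2$, the point $x^*$ adds nothing to the variation of $F'$. Finally, $F(u_k)=y_k$ for all $k$, and the bound $|y_{k+1}|\ge\eta_k\delta_k/2$ gives the assertion. □

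Against a randomized method the problem must be fixed in advance, so we draw it at random. Let $W$ be the centered stationary Gaussian field on $\mathbb R^n$ with spectral density $(1+|\xi|^2)^{-n-3}$. Its paths are $C^2$, and its Cameron–Martin space is the Sobolev space $H^{n+3}(\mathbb R^n)$. We refer to [3] for the standard facts on Gaussian measures used below. Fernique's theorem and a covering by $C2^{nl}$ unit cubes give

$$\mathbb E\sup_{|w|\le2^l}\big(|W(w)|+|\nabla W(w)|\big)\le C(1+l). \tag{10}$$

With independent copies $W_{b,l}$ of $W$ and independent standard normal variables $X_a,X_\alpha$, form the series

$$\sum_{a\ge1}\frac{X_a}{a^2}\,4^{-a(1+p)}\chi(4^ay)+\sum_{b\ge1}64^{-b}\chi(4^by)\,|y|\sum_{l=0}^{2^b}2^{-l}W_{b,l}\Big(\frac{2^ly}{|y|}\Big)+\sum_{|\alpha|\ge2}\lambda_\alpha X_\alpha y^\alpha e^{-|y|^2}. \tag{11}$$

Here $\alpha$ is a multi–index. The numbers $\lambda_\alpha>0$ are so small that the last series converges absolutely in mean, both in $\|\cdot\|_*$ and in $C^2$.

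The terms of the first two series have expected norms at most $Ca^{-2}$ and, by (10), $C4^{-b}$. Both series are locally finite outside $0$. So almost surely (11) converges in $\|\cdot\|_*$ and is $C^2$ outside $0$. Let $H$ be its Cameron–Martin space.

Let $P$ have $n$ independent components distributed as (11). Its law $\gamma$ is a centered Gaussian measure on a separable Banach space with norm $\|\cdot\|_*$. Put

$$\mathcal A=\{\|P\|_*\le\varepsilon/3\},\qquad\mathcal B=\{\|P\|_*<1/2\}.$$

Then $\gamma(\mathcal A)>0$. The values of $P$ at finitely many distinct points have a nondegenerate joint law. Indeed, the last series in (11) interpolates arbitrary values at nonzero points, and the first supplies the value at $0$.

Fix now a deterministic method. We may assume that it never repeats a point, by replacing each repetition with an unused point. For $P\in\mathcal B$, let $y_1,y_2,\dots$ be the answers it receives from $F=\Gamma^{-1}$. We call $\mathbf y=(y_1,\dots,y_k)$ the *history*.

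**Lemma 5.** *Let $k\ge0$ and $\mu,q>0$, and let $E\subset\mathcal A$ be a Borel set. Suppose that for every history $\mathbf y$ occurring in $E$ there is $\Delta\in H$ such that*

- *$\Delta$ vanishes at $y_1,\dots,y_k$, $\ \mu\|\Delta\|_H\le1$ and $\mu\|\Delta\|_*\le1/8$;*
- *for each $P\in\mathcal B$ with history $\mathbf y$, the proportion of $\zeta\in B_\mu(0)$ with $P+\zeta\Delta\in E$ is at most $q$.*

*Then $\gamma(E)\le2\cdot3^{nk}q$.*

*Proof.* Fix distinct nonzero points $y_1,\dots,y_k$, and let $u_1,\dots,u_k$ be the evaluation points that the method chooses on receiving these answers. Let $\gamma_{\mathbf y}$ be the Gaussian conditional law given $\Gamma(y_i)=u_i$, $i\le k$, multiplied by the density of $(\Gamma(y_i))_i$ at $(u_i)_i$. Then $\gamma_{\mathbf y}$–almost every $P\in\mathcal B$ has history $\mathbf y$. We claim that, for Borel $\Phi\ge0$ vanishing outside $\mathcal B$,

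$$\int\Phi\,d\gamma=\iint\Phi\prod_{i=1}^k\det\Gamma'(y_i)\,d\gamma_{\mathbf y}\,d\mathbf y. \tag{12}$$

We argue by induction on $k$, the case $k=0$ being trivial. Fix $y_1,\dots,y_{k-1}$ and let $\nu$ be the corresponding measure. Let $\nu_{y,u}$ arise from $\nu$ by conditioning on $\Gamma(y)=u$ and multiplying by the conditional density of $\Gamma(y)$ at $u$. Take $\Phi$ bounded and continuous, and let $f$ be continuous with compact support avoiding $0,y_1,\dots,y_{k-1}$. The change of variables $u=\Gamma(y)$ shows that the two sides of

$$\int\Phi\,f(\Gamma^{-1}(u))\,d\nu=\int f(y)\int\Phi\det\Gamma'(y)\,d\nu_{y,u}\,dy$$

have the same integral against every test function of $u$. Both sides are continuous in $u$ by dominated convergence, since changing $u$ only translates the conditional Gaussian law, continuously. They therefore agree at every $u$, in particular at $u_k$.

Now let $f$ increase to $1$ off the excluded points. Nothing is lost, because $u_k$ is a new point and $\nu(\Gamma(0)=u_k)=0$. The resulting identity between finite measures extends to Borel $\Phi$, and (12) follows.

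Next fix a history occurring in $E$. For $|\zeta|\le\mu$, the function $\zeta\Delta$ has norm at most $1$ in the Cameron–Martin space of the conditional law. The Cameron–Martin formula and $\cosh\ge1$ give

$$\gamma_{\mathbf y}(E)\le\tfrac12e^{1/2}\big(\gamma_{\mathbf y}(E-\zeta\Delta)+\gamma_{\mathbf y}(E+\zeta\Delta)\big).$$

Both translates lie in $\mathcal B$. Averaging over $\zeta\in B_\mu(0)$ yields $\gamma_{\mathbf y}(E)\le2q\,\gamma_{\mathbf y}(\mathcal B)$. For the other histories, $\gamma_{\mathbf y}(E)=0$. On $\mathcal B$ the product in (12) lies between $2^{-nk}$ and $(3/2)^{nk}$. Applying (12) to the indicators of $E$ and of $\mathcal B$ proves the lemma. □

We now construct the perturbations. Fix integers $a\ge b\ge1$ and $T\ge1$, and numbers $\eta,\sigma\in(0,1]$. With a small $c_0=c_0(n)$, put

$$R=4^{-a},\qquad r=4^{-b},\qquad s_0=2^{-2^b},\qquad\delta_k=R^{1+p}(c_0\eta)^k,$$

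and assume

$$\eta\,\delta_T\,\sigma\ge6s_0. \tag{13}$$

A point $y$ is *inner* if $|y|\le R$, *middle* if $2R\le|y|\le r$, and *outer* if $|y|\ge2r$. Such points are called *classified*.

An *atom of width $s$* is a smooth function on $\mathbb R^n$, supported in a ball of radius $2s$, whose $i$th derivative has norm at most $s^{1-i}$ for $0\le i\le n+3$. Let $\mathcal C$ be the convex hull of the atoms with widths in $[s_0,1]$. Its elements are $1$–Lipschitz and bounded by $1$.

Write $\chi_{\theta,s}=\chi((\cdot-\theta)/s)$. For $g\in\mathcal C$ and $s_0\le s\le1$ we have

$$\chi_{\theta,s}\,g\in C\big(1+|g(\theta)|/s\big)\,\mathcal C. \tag{14}$$

To see this, split $g=g'+g''$, where $g'$ collects the atoms of width at most $s$. Multiplication by $\chi_{\theta,s}$ turns each of these into $C$ times an atom of the same width. Since $|g'|\le s$, we have $|g''|\le|g(\theta)|+3s$ on the support of $\chi_{\theta,s}$. The derivatives of $g''$ of order $i\ge1$ are bounded by $s^{1-i}$. Hence $\chi_{\theta,s}g''$ is $C(1+|g(\theta)|/s)$ times an atom of width $s$.

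A *profile at step $k$* is a function $g_k\in\mathcal C$ such that

$$\Delta_k(y)=\delta_k\chi(y/R)-\chi(y/r)\,|y|\,g_k(y/|y|) \tag{15}$$

vanishes at $y_1,\dots,y_k$. We start with $g_0=0$.

Let $\Sigma_k$ be the union of $\{0\}$ and the lines $\mathbb Ry_i$, $i\le k$. If at most $n-1$ of these points are inner, we add the linear span of the inner ones. Call the next answer $y_{k+1}$ *good* if

$$\operatorname{dist}(y_{k+1},\Sigma_k)\ge\eta|\Delta_k(y_{k+1})|. \tag{16}$$

We continue the construction as long as part (b) below applies, and stop it otherwise.

**Proposition 2.** *Let $0\le k<T$ and $y=y_{k+1}$.*

(a) *If $g_k$ has been constructed and $y$ is good, then $|y|\ge\eta\delta_k/2$.*

(b) *If in addition one of the following holds, then a profile $g_{k+1}$ can be constructed by a Borel rule:*

- (i) *$y$ is middle or outer;*
- (ii) *$y$ is inner, and at most $n-1$ earlier answers are inner;*
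- (iii) *$y$ is inner, $a=b$, and $|y-y_i|\ge\sigma$ for all $i\le k$.*

(c) *The set of $P\in\mathcal A$ for which $g_k$ is constructed and $y$ is not good has $\gamma$–measure at most $C\,3^{nk}(k+1)(a^2+64^b)\,\eta$.*

*Proof.* (a) This is clear if $|y|>R$. Otherwise (16) gives $|y|\ge\eta(\delta_k-|y|)$.

(b) Write $g=g_k$, $\theta=y/|y|$ and $\theta_i=y_i/|y_i|$. By (15), $g(\theta_i)=\delta_k/|y_i|$ for inner $y_i$ and $g(\theta_i)=0$ for middle $y_i$. Outer points impose no condition.

It suffices to find $\tilde g\in(C/\eta)\,\mathcal C$ that satisfies these conditions and also the one for $y$. We then put $g_{k+1}=c_0\eta\tilde g$. If $\Delta_k(y)=0$, which includes the outer case, we take $\tilde g=g$.

Suppose that $\Delta_k(y)\ne0$. Let $D$ be the distance from $\theta$ to the earlier inner directions $\theta_i$ in cases (i) and (iii), and to the earlier middle directions in case (ii). If there are none, let $D=2$. Put $s=D/2$. By (16),

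$$|y|\,D\ge\eta|\Delta_k(y)|. \tag{17}$$

We check that $s\ge s_0$. We may assume that $D$ is attained at some $\theta_i$.

- In case (i), $D\ge\eta|g(\theta)|\ge\eta(\delta_k-D)$.
- In case (ii), $|g(\theta)|\le D$, so again $D\ge\eta(\delta_k-D)$.
- In case (iii), $\big||y|-|y_i|\big|\ge\sigma-D$. Hence $|\Delta_k(y)|\ge\delta_k(\sigma-D)-D$, and $D\ge\eta(\delta_k\sigma-2D)$.

In each case $D\ge\eta\delta_k\sigma/3$, and (13) applies.

In case (i) take $\tilde g=(1-\chi_{\theta,s})g$. This keeps the inner values and all zeros of $g$, and it vanishes at $\theta$. The required bound follows from (14) and (17).

In case (iii) take $\tilde g=g+|y|^{-1}\Delta_k(y)\chi_{\theta,s}$. There are no middle points, and (17) gives the bound.

In case (ii) let $S$ be the span of the earlier inner answers. By (16), $y\notin S$. Let $\nu$ be the unit vector orthogonal to $S$ with $\langle\nu,y\rangle=\operatorname{dist}(y,S)$, and take

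$$\tilde g(w)=g(w)+\frac{\Delta_k(y)}{\langle\nu,y\rangle}\,\langle\nu,w\rangle\,\chi_{\theta,s}(w).$$

The added term vanishes at all earlier inner and middle directions, and $|y|\tilde g(\theta)=\delta_k$. That term is an atom of width $s$ multiplied by at most

$$C|\Delta_k(y)|\Big(\frac1{|y|s}+\frac1{\langle\nu,y\rangle}\Big)\le\frac C\eta.$$

Note that in this case the inner answers may be arbitrarily close to each other.

(c) An atom whose width lies in $(2^{-l-1},2^{-l}]$ has the form $2^{-l}f(2^l\cdot)$ with $\|f\|_{H^{n+3}}\le C$. For widths in $[s_0,1]$ we have $0\le l\le2^b$. Comparing (15) with (11), we obtain

$$\|\Delta_k\|_H\le C(a^2+64^b).$$

Direct differentiation gives $\|\Delta_k\|_*\le C4^b$. Take $\mu=c/(a^2+64^b)$. Adding $\zeta\Delta_k$ to $P$ changes neither the history nor $u_{k+1}$, $\Delta_k$, $\Sigma_k$. The set $\Sigma_k$ is a union of at most $k+1$ proper subspaces. By Lemma 4, Lemma 5 applies with $q=C(k+1)\eta/\mu$. □

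*Proof of Theorem 3.* We prove the bound for a fixed deterministic method and $\gamma$–almost every $P\in\mathcal A$. Since $\gamma(\mathcal A)>0$, Fubini's theorem over the seed and Lemma 3 then give the theorem.

Fix $t\in(1+p,3]$ and put $\rho_j=\exp(-t^j)$. For given $j$, let $T=(n+1)j$. Let $\mathcal E_j$ be the set of $P\in\mathcal A$ for which there is $k\le T$ such that $|y_k|\le\rho_{j+1}$, although at most $n$ of $y_1,\dots,y_{k-1}$ lie in $B_{\rho_j}(0)$. We claim that $\gamma(\mathcal E_j)\le2^{-j}$ for large $j$.

Let $a$ range over the $T+1$ smallest integers with $4^{-a}\le\rho_j$, and let $b$ range over $2j,\dots,2j+T$. For large $j$ we have $a>b$ and $a^2+64^b\le C^j$. Take $\sigma=1$ and $\eta=e^{-Bj}$, where $B=B(n)$ is large. Because $1+p<t\le3$, for large $j$ we have

$$\eta\delta_T/6\ge\exp\big(-(1+p)t^j-Cj^2\big)>\rho_{j+1}\ge2^{-4^j}\ge s_0.$$

So (13) holds for all these pairs $(a,b)$. Sum Proposition 2(c) over the pairs and over $k<T$. For $B$ large, we find that outside a subset of $\mathcal A$ of measure at most $2^{-j}$, none of the constructions meets an answer that is not good.

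Suppose that some $P\in\mathcal E_j$ lies outside this subset, and let $k$ be the index in the definition of $\mathcal E_j$. The annuli $4^{-i}<|y|<2\cdot4^{-i}$ are disjoint. Hence for some pair $(a,b)$ all of $y_1,\dots,y_T$ are classified. Each inner point among $y_1,\dots,y_{k-1}$ has at most $n-1$ inner predecessors. By Proposition 2(b), $g_{k-1}$ is constructed. Part (a) then gives $|y_k|>\rho_{j+1}$, a contradiction. This proves the claim.

By the Borel–Cantelli lemma, almost every $P\in\mathcal A$ avoids $\mathcal E_j$ for all $j$ from some $j_0\ge1$ on. Let $T_j\le\infty$ be the first index $k$ with $|y_k|\le\rho_j$. Then

$$T_{j+1}\ge\min\{T_j+n+1,\ (n+1)j\}\qquad(j\ge j_0).$$

By induction, $T_j\ge(n+1)(j-j_0)$. Consequently

$$\min_{i\le k}|y_i|\ge\exp\big(-t^{\,j_0+1+k/(n+1)}\big)\quad\text{for all } k.$$

As this bounds the minimum over all earlier answers, the removal of repetitions does no harm. Use $|u_k-x^*|\ge|y_k|/2$ and let $t$ decrease to $1+p$ along a sequence. □

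*Proof of Theorem 4.* Again it suffices to treat a deterministic method. For given $T$, let $a=b$ range over $2b_T,\dots,2b_T+T$. Put $\sigma=\frac12\exp(-2^{b_T})$ and $\eta=e^{-Bb_T}$, with $B=B(n)$ large. The first $T$ answers are at mutual distances at least $\sigma$, and $\eta\delta_T\ge\exp(-CTb_T)$. Since $T\le b_T$ and $s_0\le2^{-4^{b_T}}$, condition (13) holds for large $T$.

By Proposition 2(c), outside a subset of $\mathcal A$ of measure at most $2^{-T}$, none of these constructions meets an answer that is not good. For one of them all $T$ answers are classified, and Proposition 2(b) carries it to step $T$. Hence $|y_T|\ge\eta\delta_T/2$. The Borel–Cantelli lemma and Fubini's theorem finish the proof. □

**Remark 1.** A method might report approximations at which it does not evaluate $F$. Evaluating $F$ at the reported point whenever $k$ is a square adds at most $\sqrt k$ evaluations to the first $k$. So the bounds on the R–order given by Theorems 2 and 3 also hold for the reported sequence.

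**Remark 2.** Let us compare with [1] and with the smooth theory. Adding the radial condition $(\mathcal H1)$ to hypotheses of the type used in [1] raises the attainable rate from linear to order $(1+p)^{1/(n+1)}$ per evaluation. By Theorem 2, no choice of $\beta$ in (2), and no divided difference computed deterministically from finitely many values, gives an order per evaluation above one on this class.

Even when $F'$ has bounded variation, a deterministic method may need $c\ln(1/\delta)/\ln\ln(1/\delta)$ evaluations to reach accuracy $\delta$. Method (3) with $h_k=\tau_k^{2n+2}$ needs $O(\ln\ln(1/\delta))$ almost surely. Theorem 3 is not claimed for this subclass.

For $p=1$ and $n=2$ the maximal order is $2^{1/3}\approx1.260$, while the sequential secant method reaches about $1.466$ on smooth systems. For large $n$ the logarithms of the two orders behave like $(\ln2)/n$ and $(\ln n)/n$. Thus nondifferentiability at the single point $x^*$ can remove the whole gain in order that comes from reusing old function values.

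## REFERENCES

[1] Argyros, I.K. and Hilout, S., *An improved local convergence analysis for Secant–like method*, Mathematica, **55 (78)** (2013), 15–21.

[2] Azaïs, J.-M. and Wschebor, M., *Level sets and extrema of random processes and fields*, Wiley, 2009.

[3] Bogachev, V.I., *Gaussian measures*, Amer. Math. Soc., 1998.

[4] Brent, R.P., *Some efficient algorithms for solving systems of nonlinear equations*, SIAM J. Numer. Anal., **10** (1973), 327–344.

[5] Brent, R.P., Winograd, S. and Wolfe, P., *Optimal iterative processes for root–finding*, Numer. Math., **20** (1973), 327–341.

[6] Burke, J.V., Lewis, A.S. and Overton, M.L., *A robust gradient sampling algorithm for nonsmooth, nonconvex optimization*, SIAM J. Optim., **15** (2005), 751–779.

[7] Charisopoulos, V. and Davis, D., *A superlinearly convergent subgradient method for sharp semismooth problems*, arXiv:2201.04611.

[8] Ding, Y. and Yuan, Y., *Exponential deterministic query complexity of Goldstein stationarity*, arXiv:2609.38082.

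[9] Dorronsoro, J.R., *A characterization of potential spaces*, Proc. Amer. Math. Soc., **95** (1985), 21–31.

[10] Facchinei, F. and Pang, J.-S., *Finite–dimensional variational inequalities and complementarity problems*, Springer, 2003.

[11] Gfrerer, H. and Outrata, J.V., *On a semismooth\* Newton method for solving generalized equations*, arXiv:1904.09167.

[12] Griewank, A., Streubel, T., Lehmann, L., Radons, M. and Hasenfelder, R., *Piecewise linear secant approximation via algorithmic piecewise differentiation*, arXiv:1701.04368.

[13] Hernández, M.A. and Rubio, M.J., *A uniparametric family of iterative processes for solving nondifferentiable equations*, J. Math. Anal. Appl., **275** (2002), 821–834.

[14] Jankowska, J., *Theory of multivariate secant methods*, SIAM J. Numer. Anal., **16** (1979), 547–562.

[15] Kornowski, G., *The exponential price of determinism in nonsmooth nonconvex optimization*, arXiv:2609.23837.

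[16] Nemirovsky, A.S. and Yudin, D.B., *Problem complexity and method efficiency in optimization*, Wiley, 1983.

[17] Ortega, J.M. and Rheinboldt, W.C., *Iterative solution of nonlinear equations in several variables*, Academic Press, 1970.

[18] Potra, F.A., Qi, L. and Sun, D., *Secant methods for semismooth equations*, Numer. Math., **80** (1998), 305–324.

[19] Qi, L. and Sun, J., *A nonsmooth version of Newton's method*, Math. Programming, **58** (1993), 353–367.

[20] Robinson, S.M., *Generalized equations and their solutions, part I: basic theory*, Math. Programming Study, **10** (1979), 128–141.

[21] Robinson, S.M., *Normal maps induced by linear transformations*, Math. Oper. Res., **17** (1992), 691–714.

[22] Sun, D. and Sun, J., *Semismooth matrix–valued functions*, Math. Oper. Res., **27** (2002), 150–169.

[23] Yao, A.C., *Probabilistic computations: toward a unified measure of complexity*, Proc. 18th IEEE Symposium on Foundations of Computer Science, 1977, 222–227.
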